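# A Short Proof of Uniform Convergence for Operator-Valued Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-valued Random Fourier Features replace a shift-invariant kernel by an average of random operators. Brault and d'Alché-Buc bounded the uniform error of this approximation in operator norm, for unbounded features and in terms of the intrinsic dimension of the variance. We give a short proof of their theorem, with slightly better constants. It uses no matrix Bernstein inequality, no concavity theorem and no covering number. The only result quoted is the Golden–Thompson inequality. The intrinsic dimension comes from a scalar linear recursion, and uniformity comes from averaging over the domain. The same argument handles bounded features in infinite dimension, where we also correct the stated bound.

**Keywords:** Random Fourier Features, Operator-Valued Kernels, Intrinsic Dimension

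## 1. Introduction

Random Fourier Features (Rahimi and Recht, 2007) turn a kernel machine into a linear model by sampling $D$ frequencies from the spectrum of the kernel. Their operator-valued version (ORFF) does the same for vector-valued functions (Brault et al., 2016; Minh, 2016). The method is justified by showing that the sampled kernel $\tilde K$ is uniformly close to the target $K$ with high probability.

This is the main theorem of Brault and d'Alché-Buc (n.d., Corollary 31), a paper we refer to as BdB. Their proof covers the domain by a net. At each point of the net it applies a non-commutative Bernstein inequality for unbounded summands with intrinsic dimension, and it then optimizes the mesh. Most of the difficulty lies in that inequality (their Theorem 45), which is quoted without proof. We show that the whole theorem, concentration included, follows from three lemmas of a few lines each.

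### 1.1 Outline and contributions

Section 2 fixes the setting and reviews earlier work. Section 3 states the results and explains the argument. Appendix A lists the facts about traces that we use, and Appendix B contains the proofs. The proof of the main theorem is Appendix B.1.

Two corrections to the statements of BdB are needed, and Appendix B.4 justifies both by counterexamples. In the main theorem, a logarithm must be kept away from zero, which is automatic unless the variance is grossly overestimated. In the companion result for infinite dimension (their Corollary 32), the printed bound is false, and we prove a corrected one.

## 2. Background

Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\mathcal X$ | Input space, a real normed space of dimension $d$. |
| $\mathcal Y$ | Output space, a separable Hilbert space of dimension $p\le\infty$. |
| $\mathcal C$, $\lvert\mathcal C\rvert$ | A closed ball of $\mathcal X$ centred at the origin, and its diameter. |
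| $\mathcal D_{\mathcal C}$ | The difference set $\mathcal C-\mathcal C$, a ball of diameter $2\lvert\mathcal C\rvert$. |
| $\lVert\cdot\rVert$, $\preccurlyeq$ | Operator norm and Loewner order. |
| $\mathrm{IntDim}(V)$ | $\mathbf{Tr}[V]/\lVert V\rVert$ for $V\succcurlyeq0$, with the value $1$ at $V=0$. |
| $\lVert Z\rVert_{\psi_1}$ | The Orlicz norm $\inf\{c>0:\mathbf E e^{\lvert Z\rvert/c}\le2\}$. |
| $\varphi(y)$ | The non-negative function $e^y-1-y$. |

Table 1: Notation.

### 2.1 Operator-valued Random Fourier Features

Let $K(x,z)=K_e(x-z)$ be a shift-invariant kernel with a spectral decomposition. That is, we are given a random frequency $\omega$ and non-negative self-adjoint operators $A(\omega)$ on $\mathcal Y$ such that the kernel and its ORFF estimator are

$$K_e(\delta)=\mathbf E\big[\cos\langle\delta,\omega\rangle A(\omega)\big],\qquad \tilde K_e(\delta)=\frac1D\sum_{j=1}^D\cos\langle\delta,\omega_j\rangle A(\omega_j),$$

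where the $\omega_j$ are independent copies of $\omega$. We write $F=\tilde K_e-K_e$ and study

$$\|\tilde K-K\|_{\mathcal C\times\mathcal C}=\sup_{\delta\in\mathcal D_{\mathcal C}}\|F(\delta)\|.$$

Let $H_\omega$ be a Lipschitz constant of $\delta\mapsto\cos\langle\delta,\omega\rangle$ on $\mathcal D_{\mathcal C}$, for instance that of the character $e^{\mathrm i\langle\cdot,\omega\rangle}$. Let $V(\delta)\succcurlyeq\mathbf E[F(\delta)^2]$. As in BdB, we assume throughout that $m$, $v$ and $p_{int}$ are finite positive constants with

$$m\ge\mathbf E\big[H_\omega\|A(\omega)\|\big],\qquad v\ge\sup_{\delta\in\mathcal D_{\mathcal C}}D\|V(\delta)\|,\qquad p_{int}\ge\sup_{\delta\in\mathcal D_{\mathcal C}}\mathrm{IntDim}(V(\delta)).$$

For fixed $\delta$, the operator $DF(\delta)$ is a sum of $D$ independent copies of $X_\delta=\cos\langle\delta,\omega\rangle A(\omega)-K_e(\delta)$. The assumptions give $p_{int}\geq 1$ and

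$$\mathbf EX_\delta=0,\qquad \mathbf EX_\delta^2\preccurlyeq vI,\qquad \mathbf{Tr}\,\mathbf EX_\delta^2\le p_{int}\,v.\tag{1}$$

### 2.2 Earlier uniform bounds

Rahimi and Recht (2007) introduced the net argument for scalar kernels, and Sutherland and Schneider (2015) sharpened it. Brault et al. (2016) carried it over to matrices, with the ambient dimension $p$ as a prefactor. Minh (2016) treated bounded features in Hilbert–Schmidt norm. He observed that a first moment suffices to control the Lipschitz constant of the error, and we keep this step, as does BdB.

Sriperumbudur and Szabó (2015) and Chamakh et al. (2020) obtained better rates for scalar kernels and their derivatives. Their proofs rely on the theory of empirical processes.

### 2.3 Concentration of random operators

Ahlswede and Winter (2002) bounded $\mathbf E\,\mathbf{Tr}\,e^S$, for an independent sum $S$, by iterating the Golden–Thompson inequality. This costs a factor $p$. Hsu et al. (2012), Minsker (2017) and Tropp (2015, Chapter 7) reduced the factor to an intrinsic dimension, using the function $\varphi$ and the concavity theorem of Lieb (1973).

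The simplest version of that argument known to us is due to Martinez-Taboada and Ramdas (2026). They obtain the prefactor $2\,\mathrm{IntDim}$ by means of the hyperbolic cosine, and their Bernstein bounds also rest on Lieb's theorem. Unbounded summands are usually handled by truncation (Koltchinskii, 2011; Klochkov and Zhivotovskiy, 2020).

## 3. Main contribution: a short proof of uniform convergence

### 3.1 Subexponential features

**Theorem 1 (Uniform error bound; BdB, Corollary 31)**
*Assume that $p<\infty$, and let $u$ be a finite positive constant with*

$$u\ge4\Big(\big\|\,\|A(\omega)\|\,\big\|_{\psi_1}+\sup_{\delta\in\mathcal D_{\mathcal C}}\|K_e(\delta)\|\Big).$$

*Put $\kappa=\max\{\tfrac12,\ \log(16\sqrt2\,p\,u^2/v)\}$. Then, for $0<\epsilon\le m|\mathcal C|$,*

$$\mathbf{Pr}\Big\{\|\tilde K-K\|_{\mathcal C\times\mathcal C}\ge\epsilon\Big\}\le8\sqrt2\,\frac{m|\mathcal C|}{\epsilon}\;p_{int}^{\frac1{d+1}}\exp\left(-\frac{D}{8(d+1)}\min\Big\{\frac{\epsilon^2}{v},\frac{\epsilon}{u\kappa}\Big\}\right).$$

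The two terms of the minimum are the two regimes of BdB. Their bound is slightly larger: it has $v(1+1/p)$ in place of $v$ in the first term, and an extra factor $r_{v/D}(\epsilon)^{1/(d+1)}\ge1$.

**Remark 2**
BdB defines $\kappa$, written $K(v,p)$, without the floor $1/2$. The floor is active only when $v>13pu^2$. The true variance always satisfies $\|\mathbf EX_\delta^2\|\le\mathbf E\|A(\omega)\|^2\le u^2/8$, so this requires overestimating it by a factor above $100p$. Some floor is necessary (Appendix B.4.1).

The proof has three steps.

1. **One summand.** A scalar inequality bounds $\mathbf E\varphi(\pm\theta X_\delta)$. The logarithmic cut-off is the one familiar from Koltchinskii (2011).

2. **The sum.** We run the Ahlswede–Winter iteration on $a_k=\mathbf E\,\mathbf{Tr}\,\varphi(S_k)$, where $S_k$ is the $k$-th partial sum. Because $S_k$ is centred, the iteration closes as $a_{k+1}+p_{int}\le(1+b)(a_k+p_{int})$ for a scalar $b$. The resulting estimate is essentially that of Martinez-Taboada and Ramdas (2026, Theorems 4.1 and 4.2) for identically distributed summands, and we finish with their hyperbolic cosine. The recursion, which we have not seen elsewhere, replaces Lieb's theorem, the operator monotonicity of the logarithm and an operator power series.

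3. **The supremum.** An error that is large at one point is large on a shrunken copy of the domain around that point, so Fubini's theorem detects it. Bounding a random supremum by an integral goes back to Salem and Zygmund (1954), and the shrunken copy is the device of Blum and Kalai (1999). This step replaces the net, the covering estimate and the union bound.

### 3.2 Bounded features in infinite dimension

Steps 2 and 3 do not involve $p$, so they also give the following result.

**Theorem 3 (Bounded features)**
*Let $p\le\infty$, and let $u$ be finite with $u\ge\operatorname{ess\,sup}\|A(\omega)\|+\sup_{\delta\in\mathcal D_{\mathcal C}}\|K_e(\delta)\|$. Put*

$$\psi(t)=\frac{t^2}{2(d+1)(v+ut/3)}.$$

*Then, for all $\epsilon>0$ and $0<\eta<1$,*

$$\mathbf{Pr}\Big\{\|\tilde K-K\|_{\mathcal C\times\mathcal C}\ge\epsilon\Big\}\le\Big(2+\frac{4m|\mathcal C|}{\eta\epsilon}\Big)\,p_{int}^{\frac1{d+1}}\,e^{-D\psi((1-\eta)\epsilon)}.$$

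For $\sqrt{v/D}+u/(3D)<\epsilon<m|\mathcal C|$, Corollary 32 of BdB states the bound

$$8\sqrt2\,\frac{m|\mathcal C|}{\epsilon}\;p_{int}^{\frac1{d+1}}\,e^{-D\psi(\epsilon)}.\tag{2}$$

Their argument needs accuracy $\epsilon/2$ on the net, so it leads to $\psi(\epsilon/2)$ in the exponent. That version follows from Theorem 3 with $\eta=1/2$.

One can also keep the printed exponent. If $x=D\psi(\epsilon)\ge1$, take $\eta=1/(2x)$ and use $\psi((1-\eta)\epsilon)\ge(1-2\eta)\psi(\epsilon)$. This gives (2) with $10ex$ in place of $8\sqrt2$. No absolute constant can stand there (Appendix B.4.2).

### 3.3 Other groups

The proofs never use the group law. They apply to any locally compact Abelian group $(\mathcal X,\star)$, with the real part of a character in place of $\cos\langle\cdot,\omega\rangle$ and with $\mathcal D_{\mathcal C}=\mathcal C\star\mathcal C^{-1}$. Theorems 1 and 3 hold unchanged whenever $\mathcal D_{\mathcal C}$ is a $d$-dimensional convex body of diameter at most $2|\mathcal C|$. The proof in BdB takes it to be a ball of that diameter.

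For a general metric, covering numbers enter the statement itself.

**Proposition 4 (Metric version)**
*Let $\mathcal D_{\mathcal C}$ be a compact metric space covered by $N$ closed balls of radius $r$. With $p$, $u$ and $\kappa$ as in Theorem 1, for all $\epsilon>0$,*

$$\mathbf{Pr}\Big\{\|\tilde K-K\|_{\mathcal C\times\mathcal C}\ge\epsilon\Big\}\le\frac{32}{7}\,\frac{rm}{\epsilon}+2Np_{int}\exp\left(-\frac D8\min\Big\{\frac{\epsilon^2}{v},\frac{\epsilon}{u\kappa}\Big\}\right).$$

*If $rm/\epsilon\le3/16$, the constant $32/7$ can be replaced by $4$.*

The corresponding intermediate result of BdB (Proposition 46) has the constant $4$ in both terms. We recover it as printed whenever its right-hand side is at most $3/4$, and within a factor $8/7$ otherwise.

## 4. Conclusion

The uniform convergence of ORFF, with intrinsic dimension and unbounded features, follows from the Golden–Thompson inequality, Markov's inequality and Fubini's theorem. Lieb's theorem can be avoided because the features are identically distributed. For general independent summands, the Ahlswede–Winter method gives a worse variance parameter (Tropp, 2012). We have not tried to improve the factor $1/(d+1)$ in the exponent.

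## Appendix A. Reminder on trace inequalities

In this appendix, all operators are self-adjoint and act on a finite-dimensional space.

**Theorem 5 (Golden, 1965; Thompson, 1965)**
*For all $S$ and $X$, $\ \mathbf{Tr}\,e^{S+X}\le\mathbf{Tr}[e^Se^X]$.*

This deterministic inequality follows from the Cauchy–Schwarz inequality and the Lie product formula (see Oliveira, 2010, Section 5).

We also use two immediate consequences of the spectral theorem. If $f\le g$ on the spectrum of $X$, then $f(X)\preccurlyeq g(X)$. If $P\succcurlyeq0$ and $G\preccurlyeq G'$, then $\mathbf{Tr}[PG]\le\mathbf{Tr}[PG']$.

Finally, $k!\ge2(k-2)!$ and $k!\ge2\cdot3^{k-2}$ for $k\ge2$. The power series of $\varphi$ therefore gives

$$\varphi(y)\le\frac{y^2}{2}e^{|y|}\quad(y\in\mathbb R),\qquad\qquad\varphi(y)\le\frac{y^2}{2(1-|y|/3)}\quad(|y|<3).\tag{3}$$

## Appendix B. Proofs

### B.1 The main theorem

#### B.1.1 One summand

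**Lemma 6**
*Under the assumptions of Theorem 1, if $|\theta|\le1/(2u\kappa)$ and $\delta\in\mathcal D_{\mathcal C}$, then*

$$\mathbf E\varphi(\theta X_\delta)\preccurlyeq\theta^2\Big(\frac35\,\mathbf EX_\delta^2+\frac{v}{40p}\,I\Big).$$

**Proof** Let $x$ be an eigenvalue of $X_\delta$ and put $z=|x|/u$. If $z\le\kappa$, then $|\theta x|\le1/2$, and (3) gives $\varphi(\theta x)\le\frac35\theta^2x^2$. If $z>\kappa$, we use (3) together with $|\theta x|\le z$, $\ z\le e^{z-1}$ and $1\le e^{z-\kappa}$:

$$\varphi(\theta x)\le\tfrac12\theta^2u^2z^2e^z\le\tfrac12\theta^2u^2e^{4z-2-\kappa}.$$

Hence

$$\varphi(\theta X_\delta)\preccurlyeq\tfrac35\theta^2X_\delta^2+\tfrac12\theta^2u^2e^{-2-\kappa}\,e^{4\|X_\delta\|/u}\,I.$$

By the choice of $u$, we have $\mathbf Ee^{4\|X_\delta\|/u}\le e^{4\|K_e(\delta)\|/u}\,\mathbf Ee^{4\|A(\omega)\|/u}\le2e$. It remains to note that $u^2e^{-1-\kappa}\le v/(16\sqrt2\,e\,p)\le v/(40p)$. ■

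#### B.1.2 The sum

**Lemma 7**
*Let $X$ be a centred random self-adjoint matrix, and let $S_k$ be the sum of $k$ independent copies of $X$. Suppose that $\mathbf E\varphi(\pm X)\preccurlyeq G$, where $G\preccurlyeq bI$ and $\mathbf{Tr}\,G\le nb$ for some reals $b\ge0$ and $n\ge1$. Then*

$$\mathbf Ee^{\|S_D\|}\le2n\,e^{Db}.$$

**Proof** Put $a_k=\mathbf E\,\mathbf{Tr}\,\varphi(S_k)$. Since $X$ and $S_k$ are centred, we have $\mathbf Ee^X\preccurlyeq I+G$ and $\mathbf Ee^{S_k}=I+\mathbf E\varphi(S_k)$. Theorem 5 and independence give

$$a_{k+1}-a_k=\mathbf E\,\mathbf{Tr}\,e^{S_{k+1}}-\mathbf E\,\mathbf{Tr}\,e^{S_k}\le\mathbf{Tr}\big[(\mathbf Ee^{S_k})\,G\big]=\mathbf{Tr}\,G+\mathbf{Tr}\big[\mathbf E\varphi(S_k)\,G\big]\le b\,(n+a_k).$$

As $a_0=0$, it follows that $n+a_D\le n(1+b)^D\le ne^{Db}$. The same holds for $-X$.

Now $e^{|y|}\le e^y+e^{-y}=2+\varphi(y)+\varphi(-y)$. Since $\varphi\ge0$ and $n\ge1$, this gives

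$$e^{\|S_D\|}\le\big(n+\mathbf{Tr}\,\varphi(S_D)\big)+\big(n+\mathbf{Tr}\,\varphi(-S_D)\big).$$

Take expectations. ■

#### B.1.3 The supremum

**Lemma 8**
*Let $\epsilon,s>0$ and $0<\eta<1$. Suppose that $\mathbf{Pr}\{\|F(\delta)\|\ge(1-\eta)\epsilon\}\le2s^{d+1}$ for every $\delta\in\mathcal D_{\mathcal C}$. Then*

$$\mathbf{Pr}\Big\{\sup_{\mathcal D_{\mathcal C}}\|F\|\ge\epsilon\Big\}\le\Big(2+\frac{4m|\mathcal C|}{\eta\epsilon}\Big)s.$$

**Proof** We may assume $s<1$. By the triangle inequality, $F$ is Lipschitz with constant

$$L=m+\frac1D\sum_{j=1}^DH_{\omega_j}\|A(\omega_j)\|,\qquad\text{and}\qquad\mathbf EL\le2m.\tag{4}$$

By Markov's inequality, the event $2s|\mathcal C|L>\eta\epsilon$ has probability at most $4sm|\mathcal C|/(\eta\epsilon)$.

Let $\mathcal E$ be the event that $\sup\|F\|\ge\epsilon$ and $2s|\mathcal C|L\le\eta\epsilon$. On $\mathcal E$, let $\delta^*$ maximize $\|F\|$. The set $(1-s)\delta^*+s\mathcal D_{\mathcal C}$ lies in $\mathcal D_{\mathcal C}$ by convexity, and fills a fraction $s^d$ of its volume. Its points are within $2s|\mathcal C|$ of $\delta^*$, so $\|F\|\ge(1-\eta)\epsilon$ on it. With $\nu$ the uniform probability on $\mathcal D_{\mathcal C}$, Fubini's theorem gives

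$$s^d\,\mathbf{Pr}(\mathcal E)\le\mathbf E\,\nu\{\delta:\|F(\delta)\|\ge(1-\eta)\epsilon\}\le2s^{d+1}.$$

Thus $\mathbf{Pr}(\mathcal E)\le2s$. ■

#### B.1.4 Proof of Theorem 1

**Proof** Let $\theta=\min\{\epsilon/(2v),\,1/(2u\kappa)\}$. By Lemma 6 and (1), Lemma 7 applies to $\theta X_\delta$ with $n=p_{int}$ and

$$b=\Big(\frac35+\frac1{40}\Big)\theta^2v=\frac58\theta^2v\le\frac5{16}\theta\epsilon.$$

By Markov's inequality, for every $\delta\in\mathcal D_{\mathcal C}$,

$$\mathbf{Pr}\Big\{\|F(\delta)\|\ge\frac9{16}\epsilon\Big\}\le2p_{int}\,e^{Db-9D\theta\epsilon/16}\le2p_{int}\,e^{-D\theta\epsilon/4}.\tag{5}$$

Apply Lemma 8 with $\eta=7/16$ and $s^{d+1}=p_{int}e^{-D\theta\epsilon/4}$. Since $\epsilon\le m|\mathcal C|$ and $2+64/7<8\sqrt2$, the theorem follows. ■

### B.2 Proof of Theorem 3

**Proof** Fix $\delta$, and put $t=(1-\eta)\epsilon$ and $\theta=t/(v+ut/3)$, so that $\theta u<3$. Let $P$ be the orthogonal projection onto the first $k$ vectors of an orthonormal basis of $\mathcal Y$. We have $\|PX_\delta P\|\le u$ and $(PX_\delta P)^2\preccurlyeq PX_\delta^2P$. By (3),

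$$\mathbf E\varphi(\pm\theta PX_\delta P)\preccurlyeq\frac{\theta^2}{2(1-\theta u/3)}\,P(\mathbf EX_\delta^2)P=\frac{\theta t}{2v}\,P(\mathbf EX_\delta^2)P.$$

By (1), Lemma 7 applies on the range of $P$ with $b=\theta t/2$ and $n=p_{int}$. As $k$ grows, $\|PF(\delta)P\|$ increases to $\|F(\delta)\|$. Monotone convergence gives $\mathbf Ee^{\theta D\|F(\delta)\|}\le2p_{int}e^{D\theta t/2}$, and so

$$\mathbf{Pr}\{\|F(\delta)\|\ge t\}\le2p_{int}\,e^{-D\theta t/2}=2p_{int}\,e^{-(d+1)D\psi(t)}.$$

Lemma 8 concludes the proof. ■

### B.3 Proof of Proposition 4

**Proof** Here we use the classical net argument. If $\sup\|F\|\ge\epsilon$, then either $rL>7\epsilon/16$, or $\|F\|\ge9\epsilon/16$ at one of the $N$ centres. Bound the first event by (4) and Markov's inequality, and the second by (5).

If $rm\le3\epsilon/16$, the first event implies $r(L-m)>\epsilon/4$. This has probability at most $4rm/\epsilon$, because $L-m$ is non-negative with mean at most $m$. ■

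### B.4 Why the two corrections are needed

Nothing above depends on this subsection.

#### B.4.1 The floor on $\kappa$

Take $d=p=D=|\mathcal C|=1$, with $\omega$ standard Gaussian and $A(\omega)=\omega^2$. Fix an admissible $u$, let $\epsilon$ be large and set $m=\epsilon$. Choose $V(\delta)=v$ just below $16\sqrt2u^2$, so that $\log(16\sqrt2u^2/v)$ is positive and small enough for the first regime to apply.

Without a floor, the bound of BdB is then $O(e^{-c\epsilon^2})$ for some $c>0$. But the error at $\delta=0$ is $|\omega^2-1|$, which exceeds $\epsilon$ with probability $e^{-\epsilon/2+o(\epsilon)}$.

#### B.4.2 The bound (2)

**Proposition 9**
*The bound (2) is false, and remains false if $8\sqrt2$ is replaced by any absolute constant.*

**Proof** *The example.* Take $\mathcal X=\mathbb R^{100}$ with the supremum norm and $\mathcal C=[-1,1]^{100}$. Then $|\mathcal C|=2$ and $H_\omega=\|\omega\|_1$. For a large integer $k$, put

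$$q=4^k,\quad n=100k,\quad\lambda=q^4,\quad\mu=\frac{q^2}{16},\quad t=q^3+\frac{nq}{16},\quad p=\big\lceil q^2e^{q^2/2-q/6}\big\rceil.$$

Let $W$ be the set of the $n$ vectors obtained by multiplying a coordinate vector by one of $4,4^2,\dots,4^k$. For $D$ large, draw the pair $(\omega,A)$ from the following types.

- For each $i\le p$, with probability $\lambda/D$: $\omega=0$ and $A$ is the $i$-th coordinate projection of $\mathbb R^p$.
- For each $w\in W$, with probability $\mu/D$: $\omega=w$ and $A=I$.
- Otherwise: $\omega=0$ and $A=0$.

Set $\epsilon=t/D$. We have $\mathbf EA^2=\mathbf EA=vI$ with $v=(\lambda+n\mu)/D$, and $\mathbf E[H_\omega\|A\|]\le100q^3/(12D)<10\epsilon$. So we may take $V(\delta)=vI/D$, $\ p_{int}=p$, $\ u=1+v$ and $m=10\epsilon$. The value $\epsilon$ lies in the range required for (2).

*The error is often larger than $\epsilon$.* Let $M_i$ and $N_w$ count the samples of the first two kinds. Then

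$$DF(\delta)=\mathrm{diag}(M_i-\lambda)+\sum_{w\in W}(N_w-\mu)\cos\langle\delta,w\rangle\,I.$$

For either sign, the set $\{x:\pm\cos(4^lx)\ge1/2\}$ consists of intervals of length $\ell_l=(2\pi/3)4^{-l}$, repeated with period $3\ell_l$. Every closed interval of length $\ell_{l-1}=4\ell_l$ contains one of them. Nesting such intervals in each coordinate, we find $\delta\in[-2,2]^{100}$ at which the $n$ cosines have prescribed signs and modulus at least $1/2$. Hence

$$D\sup\|F\|\ge\max_i(M_i-\lambda)+\frac12\sum_{w\in W}|N_w-\mu|.$$

As $D\to\infty$ with $k$ fixed, the counts converge in law to independent Poisson variables with means $\lambda$ and $\mu$. We estimate the two terms for these limits.

By Stirling's formula, $\mathbf{Pr}\{M_i=\lambda+q^3\}\ge c\,q^{-2}e^{-q^2/2+q/6}$ for an absolute $c>0$. So the first term is at least $q^3$ with probability at least $1-e^{-c}$.

The second term has mean $(1+o(1))\,nq/(4\sqrt{2\pi})$ as $k\to\infty$, and variance at most $n\mu/4$. Since $4\sqrt{2\pi}<16$, Chebyshev's inequality shows that it exceeds $nq/16$ with probability tending to one.

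Therefore $\mathbf{Pr}\{\sup\|F\|>\epsilon\}\ge c'$ for an absolute $c'>0$, whenever $k$ is large and $D$ is large in terms of $k$.

*The bound (2) tends to zero.* We have

$$\lim_{D\to\infty}(d+1)D\psi(\epsilon)=\frac{t^2}{2(\lambda+n\mu+t/3)}=\frac{q^2}2-\frac q6+\frac n{32}+O(1).$$

Since $m|\mathcal C|/\epsilon=20$, the limit of (2) is at most a constant times

$$\big(q^2e^{-n/32}\big)^{1/101}=\big(16e^{-25/8}\big)^{k/101}.$$

This tends to $0$ as $k\to\infty$, which contradicts the lower bound $c'$.

*Smoothing.* In BdB, $\omega$ has a density and $A$ is a function of $\omega$. To arrange this, give each type a smooth even density supported within distance $\gamma$ of plus or minus its frequency, with the supports pairwise disjoint. This changes $F$ by $O(\gamma)$, uniformly on $\mathcal D_{\mathcal C}$. For small $\gamma$ the constants remain admissible and the contradiction persists. ■

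## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

R. Brault and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. Manuscript extending Brault et al. (2016), n.d.

R. Brault, M. Heinonen, and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. In *Asian Conference on Machine Learning*, pages 110–125, 2016.

L. Chamakh, E. Gobet, and Z. Szabó. Orlicz random Fourier features. *Journal of Machine Learning Research*, 21:1–37, 2020.

S. Golden. Lower bounds for the Helmholtz function. *Physical Review*, 137:B1127–B1128, 1965.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability*, 17(14):1–13, 2012.

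Y. Klochkov and N. Zhivotovskiy. Uniform Hanson–Wright type concentration inequalities for unbounded entries via the entropy method. *Electronic Journal of Probability*, 25, 2020.

V. Koltchinskii. Von Neumann entropy penalization and low-rank matrix estimation. *Annals of Statistics*, 39(6):2936–2973, 2011.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11:267–288, 1973.

D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

H. Q. Minh. Operator-valued Bochner theorem, Fourier feature maps for operator-valued kernels, and vector-valued learning. arXiv:1608.05639, 2016.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127:111–119, 2017.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821, 2010.

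A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, pages 1177–1184, 2007.

R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91:245–301, 1954.

B. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *Advances in Neural Information Processing Systems*, pages 1144–1152, 2015.

D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *Uncertainty in Artificial Intelligence*, pages 862–871, 2015.

C. J. Thompson. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics*, 6:1812–1813, 1965.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.
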